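# The Cost of Erasures in Message Passing for the MAP Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how accurately a network can solve the linear programming relaxation of a pairwise maximum a posteriori (MAP) problem when packets may be erased. Variables have at most $q$ labels, edge potentials lie in $[0,1]$, and the nodes share a round counter. We give a deterministic algorithm, with $O(q)$ numbers per packet and no knowledge of the erasures, whose duality gap after $t$ rounds is $O(\sqrt q\sum_e(g_e+1)/t)$. Here $g_e$ is the longest run of erasures on edge $e$. However long these runs become, the limiting gap is at most three times the number of edges that fail permanently in some direction. On covers of any bridgeless graph, the rate is optimal up to $O(\sqrt q)$ for any prescribed bounds on the run lengths. We also characterize the cost of each individual erasure pattern. For nodes that know the pattern and send packets of unlimited size, the best gap per sheet over all covers is a maximum flow, up to factors depending only on $q$ and the maximum degree. Finally, we show that an algorithm that starts from zero messages and keeps the standard lower bound monotone under all erasures cannot always reach the optimum.

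## I. INTRODUCTION

Convergent variants of the min-sum algorithm perform coordinate ascent on a dual of the MAP linear program (LP) [2] [3] [4]. Several of them are now known to converge to a fixed point [5], though not always to an optimal one. Their analysis assumes that messages arrive.

This assumption was dropped in [1]. There, each node is split into copies in order to keep a lower bound monotone under arbitrary erasures. That work identifies two reasons why the bound may not reach its maximum: coordinate ascent can become stuck, and some edges may stop being updated. It gives no rate, and it suggests studying the computation tree that the erasures leave behind. The underlying question is how much accuracy a given pattern of erasures must cost.

Later work in distributed optimization treats restricted patterns. Relaxed ADMM converges when losses are independent over time [6], and a related method tolerates a uniformly bounded time between deliveries [7]. Rates that depend on the individual delays, instead of the worst one, are known for smooth, strongly convex problems with known delay bounds [8]. The closest result is that of Zhang and Jaillet [9]. They obtain an $O(1/t)$ duality gap governed by an average update period, for a periodic schedule fixed in advance. Retransmission and waiting [10] also remove erasures, but then the slowest link can set the pace and a dead link stops the network.

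In this work, we place no restriction on the erasures. We assume finite label sets, bounded edge potentials, exact arithmetic, and a common round counter.

We first show that the stalling in [1] is not an accident of the update rule. On a six-node model, any deterministic algorithm that starts from zero messages and never lowers the bound, whatever the erasures, never raises it either (Theorem III.1).

We then give up monotonicity and construct an algorithm in which each edge pays only for its own longest outage (Theorem IV.4). It solves the LP in the limit whenever every link delivers infinitely often. Charging edges separately can matter polynomially. Suppose that $q$ is fixed, there are $t$ edges, and the $n$th edge has outages of length $t/n$. Our gap after $t$ rounds is $O(\log t)$. Discarding the $n$ worst edges and waiting for the others gives a guarantee of order $n+t/n\ge\sqrt t$.

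Finally, we use graph covers to prove matching lower bounds. On covers of bridgeless graphs, the dependence on the outages is optimal among all algorithms (Theorem V.2). For nodes that know the pattern and send unlimited packets, the optimal gap over covers is determined, up to label and degree factors, by a fractional packing of the walks missing from the computation tree (Theorem VI.2). This answers, for the MAP LP, a question about the value of information of the kind posed in [11].

Several of our tools are borrowed. The reflections are those of Peaceman–Rachford splitting [12]. Exchanging such "wave variables" makes a delayed channel passive, an idea from teleoperation [13] that has been used in optimization [14]. Integrated and buffered waves appear in [15] [16], and running sums in [17]. Lemma IV.3 turns these ideas into a bound that is additive over edges for arbitrary losses. Theorem III.1 combines the two generals argument [18] with the theory of coordinate-wise optima [19].

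## II. PRELIMINARIES

Let $G=(V,E)$ be a finite simple graph without isolated nodes, and let
$$f(x)=\sum_i\phi_i(x_i)+\sum_{e=ij}\psi_e(x_i,x_j),\qquad x_i\in\mathcal X_i,\quad|\mathcal X_i|\le q.$$
The $\phi_i$ are arbitrary real functions. We assume $0\le\psi_e\le w_e$ for given numbers $w_e>0$, and we allow $\psi_e=0$.

For distributions $\mu_i$ on $\mathcal X_i$, let $\Psi_e(\mu_i,\mu_j)$ be the least expectation of $\psi_e$ over couplings of $\mu_i$ and $\mu_j$. The MAP LP minimizes
$$UB(\mu)=\sum_i\langle\phi_i,\mu_i\rangle+\sum_{e=ij}\Psi_e(\mu_i,\mu_j).$$
Its value $L^*$ is at most $\min f$. By LP duality [3], $L^*$ is the maximum of
$$D(\lambda)=\sum_i\min_{x_i}\Big[\phi_i(x_i)+\sum_{k\in\partial i}\lambda_{ki}(x_i)\Big]+\sum_{e=ij}\min_{x_i,x_j}\big[\psi_e(x_i,x_j)-\lambda_{ji}(x_i)-\lambda_{ij}(x_j)\big].$$

Following [1], fix weights $c_{ij}=c_{ji}>0$ with $c_i:=\sum_{k\in\partial i}c_{ki}\le1$. Real messages $m_{ki}(x_i)$ define
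$$b_i=\phi_i+\sum_kc_{ki}m_{ki},\qquad \nu_{ij}=b_i-m_{ji},\qquad b_{ij}=\frac{\psi_{ij}}{c_{ij}}+\nu_{ij}(x_i)+\nu_{ji}(x_j),$$
and the lower bound
$$LB(m)=\sum_i(1-c_i)\min b_i+\sum_{ij}c_{ij}\min b_{ij}.$$
With $\lambda_{ki}=c_{ki}m_{ki}$, we have
$$D(\lambda)\le LB(m)\le L^*\le UB(\mu).\tag{1}$$
For the first inequality, minimize the summands $b_i$ and $b_j$ of $b_{ij}$ separately from the rest. For the second, replace each minimum by an expectation under an optimal LP solution. We call $UB(\mu)-LB(m)$ the *gap*.

### A. Erasures

Node $i$ knows $\phi_i$, and it knows $\psi_e$, $w_e$, and a fixed orientation for each incident edge $e$. In each round it sends one packet to each neighbor. The packet depends on these data, the round number, and the packets received in earlier rounds. An *erasure pattern* $\Pi$ lists the packets that are lost. Senders are not told of losses. After each round, node $i$ outputs $\mu_i$ and the messages $m_{ki}$ into $i$.

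**Definition II.1.** The *outage* $g_e(t)$ is the length of the longest run of consecutive erasures in one direction of $e$ during rounds $1,\dots,t$. An edge is *dead* if, in at least one direction, it delivers only finitely many packets.

### B. Graph Covers

An *$N$-cover* of $G$, also called a cover with $N$ sheets, has $N$ copies of each node. For each edge $ij$ it has a perfect matching between the copies of $i$ and the copies of $j$. We allow different copies to carry different potentials.

Every finite graph has finite covers of arbitrarily large girth. To see this, attach to each node a subset of $E$, and toggle $e$ whenever $e$ is crossed. A cycle in the resulting cover uses each edge of $G$ an even number of times, so the girth at least doubles.

## III. MONOTONE MESSAGE PASSING

We say that an algorithm *starts from zero* if a node that has received no packet outputs $m_{ki}=0$. Without erasures, such an algorithm can be both monotone and optimal: the nodes flood the model and all switch to an optimal dual solution in round $|V|$. Erasures rule this out, whatever the packet size.

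**Theorem III.1.** There is a model with six nodes and at most three labels, with $LB(0)=0<L^*$, that has the following property. Suppose a deterministic algorithm starts from zero and, on this model, outputs $LB\ge0$ after every round of every erasure pattern. Then it outputs $LB=0$ after every round of every pattern.

*Proof:* Take $x_1,x_2,x_3\in\mathbb Z_3$, $x_4,x_5,x_6\in\{0,1\}$, and $\phi=0$. Seven edges each charge one for violating one of the constraints
$$x_1=x_2,\quad x_2=x_3,\quad x_1=x_3+1,$$
$$x_4=x_5,\quad x_5=x_6,\quad x_4\ne x_6,\quad (x_1=0\iff x_4=0).$$
If $UB(\mu)=0$, the triangles force $\mu_1(0)=1/3$ and $\mu_4(0)=1/2$, while the last edge forces these to be equal. Hence $L^*>0$.

Call node $i$ *flat* if every $\nu_{ij}$ is constant. This depends only on the output of $i$. On each edge, every label of either endpoint has a partner of cost zero. So, if all nodes but at most one are flat, then $\min b_{ij}=\min\nu_{ij}+\min\nu_{ji}$ on every edge, and
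$$LB=\sum_i\Big[(1-c_i)\min b_i+\sum_jc_{ij}\min\nu_{ij}\Big].$$
We have the identity $(1-c_i)b_i+\sum_jc_{ij}\nu_{ij}=\phi_i=0$. Each bracket is therefore at most zero, with equality exactly when $i$ is flat. In this situation, $LB\ge0$ implies that all nodes are flat and $LB=0$.

Fix a round $t$ and a pattern. Begin with every packet erased, so that all nodes are flat after round $t$. Restore the deliveries of the pattern one at a time, in chronological order. No delivery occurs in a later round than the one being restored, so each step changes the output of the receiver only. By induction, all nodes remain flat and $LB=0$. ∎

## IV. CORRECT MESSAGE PASSING WITH ERASURES

We first rewrite LP optimality as agreement between neighbors. We then show how to reach approximate agreement over unreliable edges.

### A. Local Certificates

Let $e=(i,j)$ be oriented from $i$ to $j$. Each endpoint keeps a triple $z=(p,h,\xi)\in\mathbb R^{\mathcal X_j}\times\mathbb R^{\mathcal X_j}\times\mathbb R$, with the Euclidean norm
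$$\|z\|^2=q|p|_2^2+(|h|_2^2+\xi^2)/w_e^2.$$
Let $K_e$ be the set of triples in which $p$ is a distribution, $0\le h\le w_e$, and $0\le\xi\le w_e$. Its diameter is at most $\sqrt{3q+1}\le2\sqrt q$. The state of node $i$ is $z_i=(z_{ie})_{e\ni i}$, with $\|z_i\|^2=\sum_ew_e\|z_{ie}\|^2$.

The state defines dual variables at $i$:
$$\lambda_{ki}=h_{ie}\ \text{ for }e=(k,i),\qquad\lambda_{ji}(x_i)=\min_{x_j}[\psi_e(x_i,x_j)-h_{ie}(x_j)]\ \text{ for }e=(i,j).\tag{2}$$
Set
$$D_i(z_i)=\min_{x_i}\Big[\phi_i+\sum_k\lambda_{ki}\Big],\qquad\Xi_i(z_i)=\sum_{e=(k,i)}\xi_{ie}-\sum_{e=(i,j)}\xi_{ie},$$
$$P_i(z_i)=\min_{\mu_i}\Big[\langle\phi_i,\mu_i\rangle+\sum_{e=(i,j)}\Psi_e(\mu_i,p_{ie})\Big].$$
The last minimum is over distributions with $\mu_i=p_{ie}$ for every incoming edge $e$, and it is $+\infty$ if there are none. Define
$$C_i=\Big\{z_i\in\prod_{e\ni i}K_e:\ P_i(z_i)+\Xi_i(z_i)\le D_i(z_i)\Big\}.$$
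The function $P_i$ is polyhedral and convex, and $D_i$ is polyhedral and concave, so $C_i$ is a polytope. The projection $\mathrm{proj}_i$ onto $C_i$ is a local quadratic program with $O(q^2|\partial i|)$ variables and constraints.

From a state $z_i\in C_i$, node $i$ outputs a minimizer $\mu_i$ in $P_i$ and the messages $m_{ki}=\lambda_{ki}/c_{ki}$.

**Lemma IV.1.** There are states $z_i^*\in C_i$ with $z^*_{ie}=z^*_{je}$ on every edge $e=ij$.

*Proof:* Take optimal $\mu$ and $\lambda$. For each $e=(i,j)$, make the following changes, none of which decreases $D$.

1. Add a constant to $\lambda_{ji}$ so that the edge term of $D$ is zero. The remaining steps keep it zero.
2. Raise $\lambda_{ij}$ to $\min_{x_i}[\psi_e-\lambda_{ji}]$. Its values now differ by at most $w_e$.
3. Move a constant from $\lambda_{ij}$ to $\lambda_{ji}$ so that $0\le\lambda_{ij}\le w_e$.
4. Raise $\lambda_{ji}$ to $\min_{x_j}[\psi_e-\lambda_{ij}]$.

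Give both endpoints the triple $(\mu_j,\lambda_{ij},\langle\lambda_{ij},\mu_j\rangle)$. Then (2) returns $\lambda$, so $\sum_iD_i=L^*$. Also $\sum_i\Xi_i=0$ and $\sum_iP_i\le L^*$.

For every distribution $\mu'$ we have $\Psi_e(\mu',\mu_j)\ge\langle\lambda_{ji},\mu'\rangle+\langle\lambda_{ij},\mu_j\rangle$. This gives $P_i+\Xi_i\ge D_i$ at each node. Comparing the sums shows that equality holds at each node. ∎

**Lemma IV.2.** For any states $z_i\in C_i$, the outputs satisfy
$$UB-LB\le\sum_{e=ij}w_e\min\{3,\ \tfrac32\|z_{ie}-z_{je}\|\}.$$

*Proof:* For $e=(i,j)$, write $z_{ie}=(p,h,\xi)$ and $z_{je}=(p',h',\xi')$, so that $p'=\mu_j$. We use three estimates.

- Composing with a maximal coupling of $p$ and $p'$ gives $\Psi_e(\mu_i,p')\le\Psi_e(\mu_i,p)+w_e|p-p'|_1/2$.
- By (2), the edge term of $D$ is at least $-|h-h'|_\infty$.
- Membership in the $C_i$ gives $\sum_i(P_i-D_i)\le\sum_e(\xi-\xi')$.

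With (1), these bound the gap by
$$\sum_e\big[w_e|p-p'|_1/2+|h-h'|_\infty+|\xi-\xi'|\big].$$
Each of the three terms is at most $w_e$. By Cauchy–Schwarz, their sum is also at most $\frac32w_e\|z_{ie}-z_{je}\|$. ∎

### B. Buffered Messages

In Algorithm 1, a node reflects its input through $C_i$ and sends the running sum of the results. The receiver places the newly reported part of this sum in a buffer and consumes one average share per round. Thus, nothing received is used twice. When the buffer is empty, the node substitutes a fixed vector.

> **Algorithm 1** Buffered phase of length $T$ at node $i$
>
> 1. Input $u_i\in C_i$. For each $e\ni i$, set the vectors $S_{ie},S'_{ie},Q_{ie}$ and the counters $s'_{ie},n_{ie}$ to zero.
> 2. For $s=1,\dots,T$, perform steps 3–6.
> 3. For each $e$, if $n_{ie}>0$, set $a^s_{ie}:=Q_{ie}/n_{ie}$, subtract this from $Q_{ie}$, and decrement $n_{ie}$. Otherwise, set $a^s_{ie}:=u_{ie}$ and count a *miss*.
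> 4. Set $z_i^s:=\mathrm{proj}_i(a_i^s)$ and $r_i^s:=2z_i^s-a_i^s$.
> 5. For each $e$, add $r^s_{ie}$ to $S_{ie}$ and send $(s,S_{ie})$.
> 6. On accepting $(\hat s,\hat S)$ over $e$ with $\hat s>s'_{ie}$, add $\hat S-S'_{ie}$ to $Q_{ie}$, add $\hat s-s'_{ie}$ to $n_{ie}$, and set $(s'_{ie},S'_{ie}):=(\hat s,\hat S)$.
> 7. Return $\bar z_i:=\frac1T\sum_sz_i^s\in C_i$.

Let $\kappa_{ie}\in\{1,\dots,T\}$ be the number of misses of $i$ on $e$. If the last miss occurs in round $s$, then exactly $s'_{ie}$ of the first $s$ inputs came from the buffer. Hence
$$\kappa_{ie}\le\max_s\,(s-s'_{ie}),\tag{3}$$
where $s'_{ie}$ is read at the start of round $s$. The next lemma allows packets to be lost, delayed, or ignored in any way.

**Lemma IV.3.** Let $v_i\in C_i$ and $F\subseteq E$. Suppose that $v_{ie}=v_{je}$ for every $e=ij\notin F$, and that no packet is accepted on any edge of $F$. Then
$$\sum_{e=ij\notin F}w_e\|\bar z_{ie}-\bar z_{je}\|\le\frac1T\Big(\sum_{i,\,e\ni i}w_e\kappa_{ie}\Big)^{1/2}\Big(\sum_{i,\,e\ni i}w_e\kappa_{ie}\|u_{ie}-v_{ie}\|^2\Big)^{1/2}.$$

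*Proof:* For the analysis, deliver the final packets on each $e=ij\notin F$ after the phase ends. The buffer at $i$ has then received $T$ vectors and released $T-\kappa_{ie}$. Thus $n_{ie}=\kappa_{ie}$ and
$$Q_{ie}-\kappa_{ie}u_{ie}=\sum_sr^s_{je}-\sum_sa^s_{ie}.\tag{4}$$

Define the energy of the buffer as $J_{ie}=\|Q_{ie}-n_{ie}v_{ie}\|^2/n_{ie}$, and as zero when it is empty. Adding a vector $r$ raises the energy by at most $\|r-v_{ie}\|^2$, since $\|x+y\|^2/(n+1)\le\|x\|^2/n+\|y\|^2$. Removing the average $a$ lowers it by exactly $\|a-v_{ie}\|^2$. So the final energy satisfies
$$J_{ie}\le\sum_s\|r^s_{je}-v_{je}\|^2-\sum_s\|a^s_{ie}-v_{ie}\|^2+\kappa_{ie}\|u_{ie}-v_{ie}\|^2.$$
For $e\in F$, every input is a miss, and the same inequality holds with $J_{ie}=0$.

Reflection through a closed convex set is nonexpansive and fixes each point of the set. Therefore $\|r_i^s-v_i\|\le\|a_i^s-v_i\|$. Multiplying the energy inequalities by $w_e$ and summing gives
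$$\sum_{i,e}w_eJ_{ie}\le\sum_{i,e}w_e\kappa_{ie}\|u_{ie}-v_{ie}\|^2.\tag{5}$$

Since $2z^s=a^s+r^s$, equation (4) yields, for $e\notin F$,
$$2T(\bar z_{ie}-\bar z_{je})=(Q_{je}-\kappa_{je}u_{je})-(Q_{ie}-\kappa_{ie}u_{ie}).$$
Moreover, $\|Q_{ie}-\kappa_{ie}u_{ie}\|\le\sqrt{\kappa_{ie}J_{ie}}+\kappa_{ie}\|u_{ie}-v_{ie}\|$. Sum with weights $w_e$, apply Cauchy–Schwarz to each of the two terms, and use (5). ∎

Take $v=z^*$ and $F=\emptyset$. The diameter bound on $K_e$ and Lemma IV.2 show that the output of any phase satisfies
$$UB-LB\le\frac{3\sqrt q}{T}\sum_{i,\,e\ni i}w_e\kappa_{ie}.\tag{6}$$

### C. Convergence

The bound (6) does not tend to zero if the outages grow as quickly as the phases. To cover this case, a second process improves the inputs $u_i$. The two processes share each packet, which contains two triples, two counters, and one bit.

> **Algorithm 2** Message passing with erasures
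>
> 1. Initialize the *anchor* $u_i:=\mathrm{proj}_i(0)$. On each edge, the tail releases a *token* with value $y_e:=0$ and serial number one.
> 2. In every packet, repeat the last token, if any, that the sender released on that edge.
> 3. On receiving a token with a new serial number, replace both $u_{ie}$ and $y_e$ by their mean and set $u_i:=\mathrm{proj}_i(u_i)$. Increment the serial number and release the token. Process simultaneous tokens one at a time.
> 4. For $T=1,2,4,\dots$, run Algorithm 1 during rounds $T,\dots,2T-1$. Its input is the anchor at the start of the phase.
> 5. Mark a packet if its sender has already received a packet from its addressee in the current phase. Algorithm 1 accepts only marked packets.
> 6. Output the result of the last completed phase.

**Theorem IV.4.** For every model and every erasure pattern, Algorithm 2 has the following properties.

(a) After every round $t$,
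$$UB-LB\le\frac{48\sqrt q}{t}\sum_ew_e\,(g_e(t)+1).$$

(b) If $F$ is the set of dead edges, then
$$\limsup_{t\to\infty}\,(UB-LB)\le3\sum_{e\in F}w_e.$$

(c) If no edge is dead, then $UB$ and $LB$ converge to $L^*$. If, in addition, $UB$ has a unique minimizer and it is the indicator of an assignment $x^*$, then $x^*$ minimizes $f$, and $\arg\max\mu_i=x_i^*$ for all $i$ from some round on.

*Proof:* (a) The last completed phase has length $T>t/4$. Number its rounds from one, and let $g=g_e(t)$ for $e=ij$. Every packet that $j$ sends to $i$ from round $g+2$ on is marked. For $s\ge2g+3$, one of the packets sent in rounds $s-g-1,\dots,s-1$ is therefore accepted, so $s-s'_{ie}\le g+1$. For smaller $s$, we have $s-s'_{ie}\le2g+2$. By (3), $\kappa_{ie}\le2(g+1)$. Now apply (6).

(b) We first show that the anchors converge. This is a standard property of projections in arbitrary order [20], and we include its short proof.

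Give the pair $(u,y)$ the squared norm $\sum_i\|u_i\|^2+\sum_ew_e\|y_e\|^2$. Step 3 projects onto $\{u_{ie}=y_e\}$ and then onto $\{u_i\in C_i\}$. Simultaneous steps at different nodes involve disjoint coordinates. Thus the process is a sequence of projections onto members of a finite family of closed convex sets. We may assume that the sequence is infinite.

By Lemma IV.1, the sets have a common point. Each projection lowers the squared distance to this point by at least the squared length of the step. So the iterates are bounded and the steps tend to zero. Let $\omega$ be a cluster point. Choose $\delta>0$ such that each set not containing $\omega$ is at distance at least $2\delta$ from it.

Consider an iterate within $\delta$ of $\omega$, late enough that all further steps are shorter than $\delta$. The next set must contain $\omega$, so the distance to $\omega$ does not increase. By induction, the same holds for every later set. Hence the iterates converge to $\omega$, and $\omega$ lies in every set that is used infinitely often.

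Let $v_i\in C_i$ be the limiting anchors. On an edge $e=ij\notin F$, the token crosses infinitely often, so $v_{ie}=v_{je}$. On an edge of $F$, one direction is silent in all late phases, so the packets in the other direction are unmarked. Lemma IV.3 therefore applies to all late phases. Since $\kappa_{ie}\le T$,
$$\sum_{e=ij\notin F}w_e\|\bar z_{ie}-\bar z_{je}\|\le\Big(2\sum_ew_e\Big)^{1/2}\Big(\sum_i\|u_i-v_i\|^2\Big)^{1/2}\longrightarrow0.$$
Lemma IV.2 completes the proof of (b).

(c) The convergence of the bounds follows from (b) and (1). The function $UB$ is continuous on a compact set, so $\mu$ converges to its minimizer when that is unique. If this minimizer is the indicator of $x^*$, then $f(x^*)=L^*\le\min f$. ∎

Because the algorithm is deterministic, the theorem also holds against an adversary that observes the whole execution.

## V. OPTIMALITY OF THE RATE

We now show that the outages must be paid for, even by randomized algorithms that know the network and the pattern and send unlimited packets. As in lower bounds for reliable networks [21], the idea is to keep two parts of the input apart.

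All models in our lower bounds are binary and submodular. We use the fact that the potential $\mathbf 1[x_u\ne x_v]$ has $\Psi(\mu_u,\mu_v)=|\mu_u(1)-\mu_v(1)|$.

**Lemma V.1.** If $G$ has no bridge and $\ell_e\ge0$, then some family of edge-disjoint cycles has total $\ell$-length at least $\frac12\sum_e\ell_e$.

*Proof:* A uniformly random subgraph with all degrees even contains each edge that lies on a cycle with probability $1/2$. Every such subgraph is a union of edge-disjoint cycles. ∎

**Theorem V.2.** Let $G$ have no bridge, let $t\ge1$, and choose any integers $1\le\ell_e\le t$. There are a cover $H$ of $G$ and an erasure pattern on $H$ in which each copy of $e$ has outage at most $\ell_e-1$, with the following property. For every algorithm, some binary model on $H$ with $0\le\psi\le1$ has, after round $t$,
$$\mathbb E[L^*-LB]\ge\frac1{16t}\sum_{e\in E(H)}\ell_e.$$
Here each edge of $H$ inherits $\ell_e$ from $G$. Another such model gives the same bound for $\mathbb E[UB-L^*]$.

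*Proof:* Take the cycles of Lemma V.1, orient each of them, and let $\Lambda$ be their total length. The nodes of $H$ are the pairs $(i,\eta)$ with *height* $\eta\in\mathbb Z_{8t}$. For a cycle arc $e$ from $i$ to $j$, join $(i,\eta)$ to $(j,\eta+\ell_e)$. All other edges join equal heights. Note that $\Lambda\ge\frac1{16t}\sum_{e\in E(H)}\ell_e$.

Let $A=\{0,\dots,t-1\}$ and $B=\{4t,\dots,5t-1\}$. Exactly $\Lambda$ lifted arcs enter the heights $A$ from below. From the head of each, follow its lifted cycle until the height first lies in $B$. This produces $\Lambda$ edge-disjoint paths.

Put the potential $\mathbf 1[x_u\ne x_v]$ on the edges of these paths. For two bits $\alpha$ and $\beta$, let each path add $\mathbf 1[x\ne\alpha]$ to the potential of its first node and $\mathbf 1[x\ne\beta]$ to that of its last. All other potentials are zero. If $\alpha=\beta$, then $L^*=0$. Otherwise, the triangle inequality along each path gives $L^*=\Lambda$.

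Let $d(v)$ be the cyclic distance from the height of $v$ to $A\cup B$. In round $s$, erase the packet from $u$ to $v$ exactly when
$$d(u)<s<d(v).$$
Each direction of a copy of $e$ loses at most $\ell_e-1$ packets. Fix the random choices of the algorithm. By induction on $s$, a node with $d(v)>s$ has a state after round $s$ that depends on neither bit.

The nodes with $d(v)\le t$ form two groups, with heights in $[-t,2t-1]$ and in $[3t,6t-1]$. No edge joins the groups. So the outputs of the first group can depend only on $\alpha$, and those of the second only on $\beta$. Every term of $UB$ and $LB$ involves one node or two adjacent nodes, and hence at most one bit. For $U\in\{UB,LB\}$, it follows that
$$U(0,0)+U(1,1)=U(0,1)+U(1,0).$$
By (1), this gives $LB(0,1)+LB(1,0)\le0$ and $UB(0,0)+UB(1,1)\ge2\Lambda$. Take expectations. One model with $\alpha\ne\beta$ has $\mathbb E[L^*-LB]\ge\Lambda$, and one with $\alpha=\beta$ has $\mathbb E[UB-L^*]\ge\Lambda$. ∎

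The charge for dead edges in Theorem IV.4(b) is also necessary up to a constant. Take the 2-cover whose sheets are joined only by the copies of the edges in $F$, and erase every packet on those copies. Give each copy the potential $w_e\mathbf 1[x_u\ne x_v]$, and add $w_e\mathbf 1[x\ne\alpha]$ at its endpoint in the first sheet. Then $L^*=0$, and the second sheet never learns $\alpha$. For a uniformly random $\alpha$, the expected gap is at least $\sum_{e\in F}w_e$ at all times.

## VI. THE COST OF AN ERASURE PATTERN

Outages summarize a pattern. We now determine the cost of the pattern itself. Fix $G$, a number of rounds $t$, and a pattern $\Pi$. Let $w_e=1$, and let $\Delta$ be the maximum degree.

### A. Blocked Walks

A walk $i_0,\dots,i_n$ is *open* if there are rounds $s_1<\dots<s_n\le t$ such that the packet from $i_{k-1}$ to $i_k$ is delivered in round $s_k$. The open nonbacktracking walks that end at $i$ form the computation tree of $i$ under erasures. A nonbacktracking walk that is not open is *blocked*.

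**Definition VI.1.** The *blocked flow* $\Phi(\Pi)$ is the maximum of $\sum_W\theta_W$ over weights $\theta_W\ge0$ on blocked walks that load each edge by at most one. Repeated traversals count toward the load.

Every nonbacktracking walk of length $t+1$ is blocked, so longer walks are never needed. Thus $\Phi$ is the value of a finite LP with integer data. By duality,
$$\Phi(\Pi)=\min\Big\{\sum_e\sigma_e:\ \sigma\ge0,\ \text{every blocked walk has }\sigma\text{-length at least }1\Big\}.\tag{7}$$

On a cover of $G$, let each edge suffer the erasures of the edge that it copies. Consider randomized algorithms that know the cover and the pattern and send packets of any size. Define
$$\Gamma_q(\Pi)=\inf_{\text{algorithms}}\ \sup\ \frac{\mathbb E[UB-LB]}{N}.$$
The gap is measured after round $t$. The supremum is over all $N$, all $N$-covers, and all models on them with at most $q$ labels and $0\le\psi\le1$.

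**Theorem VI.2.** For every graph, every $t$, every erasure pattern, and every $q\ge2$,
$$\frac{\Phi(\Pi)}{2\Delta}\le\Gamma_q(\Pi)\le6\sqrt q\,\Phi(\Pi).$$

The upper bound cannot be obtained by cutting the network into pieces whose nodes have all heard from each other. On a cubic cover of large girth, such pieces are forests, so at least a third of the edges must be cut. In contrast, without erasures $\Phi\le|E|/(t+1)$.

*Proof:* For the upper bound, let every node forward all that it knows in every round. Node $v$ then learns the local potentials of the first node of every open walk that ends at $v$.

Let $\sigma$ be optimal in (7). Fix an integer $T$, unrelated to $t$, and set $\tau_e=\lfloor T\sigma_e\rfloor+1$. Consider an imaginary run of Algorithm 1 on the cover, with length $T$ and inputs $u_i=\mathrm{proj}_i(0)$. In this run, a packet sent on a copy of $e$ in round $s$ is accepted just before round $s+\tau_e$. By (3), $\kappa_{ie}\le\tau_e$. By (6), the gap of this run is at most
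$$6\sqrt q\,N\,(\Phi(\Pi)+|E|/T).$$

The output of $v$ in the imaginary run depends only on the potentials of nodes at $\tau$-distance less than $T$ from $v$. A shortest path from such a node to $v$ projects to a nonbacktracking walk of $\sigma$-length less than one. By (7), this walk is open. Hence $v$ has learned everything that it needs to compute its imaginary output by itself. Letting $T\to\infty$ proves the upper bound.

For the lower bound, take a rational optimal flow $\theta$ on walks of length at most $t+1$. Choose $N_0$ such that every $N_0\theta_W/\Delta$ is an integer. For each $W$, create that many paths that map onto $W$, all of them node-disjoint.

Each visit of a walk to $i$ is an end of a traversal of an edge at $i$. The load constraints therefore imply that at most $N_0$ path nodes map to $i$. Add nodes until there are exactly $N_0$. Since the walks do not backtrack, the path edges over each $e$ form a matching, which we extend to a perfect matching. The result is an $N_0$-cover of $G$.

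Pass to a further finite cover $H$ of girth greater than $2t+1$, with $N$ sheets over $G$. It contains $N\Phi(\Pi)/\Delta$ node-disjoint paths, each lying over a blocked walk. The last node of such a path cannot have heard from the first. Otherwise, erasing loops would give an open path of length at most $t$ between them. By the girth condition, this would be the blocked path itself.

Give each path $P$ an independent uniform bit $\alpha_P$. Put $\mathbf 1[x\ne\alpha_P]$ on its first node and $\mathbf 1[x_u\ne x_v]$ on its edges, and set all other potentials to zero. Then $L^*=0$, so $LB\le0$. If $v$ is the last node of $P$, then $P$ contributes at least $|\mu_v(1)-\alpha_P|$ to $UB$. Since $\mu_v$ is independent of $\alpha_P$, this has expectation $1/2$. Some choice of the bits therefore has expected gap at least $N\Phi(\Pi)/(2\Delta)$. ∎

### B. Independent Erasures

For independent erasures, neither advance knowledge nor large packets are worth more than a logarithmic factor.

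**Corollary VI.3.** Let $G$ have no bridge. Suppose that each packet on $e$ is delivered independently with probability $\pi_e>0$. Let $\Gamma^{\mathrm{alg}}_q(\Pi)$ be the supremum in the definition of $\Gamma_q(\Pi)$, evaluated for Algorithm 2. Then, for $q\ge2$,
$$\mathbb E\,\Gamma_q^{\mathrm{alg}}(\Pi)\le O(\Delta\sqrt q\,\log 2t)\ \mathbb E\,\Gamma_q(\Pi),$$
with an absolute implied constant.

*Proof:* Let $\ell_e=\min\{t,1/\pi_e\}$. A union bound gives $\Pr[g_e(t)\ge k]\le2t\exp(-\pi_ek)$, and also $g_e(t)\le t$. Hence $\mathbb E[g_e(t)+1]\le(2+\ln2t)\ell_e$. By Theorem IV.4(a),
$$\mathbb E\,\Gamma_q^{\mathrm{alg}}(\Pi)\le48\sqrt q\,(2+\ln2t)\sum_e\ell_e/t.$$

The time needed to traverse a fixed walk is a sum of independent geometric variables, one for each step. The variable $X$ for a step on $e$ satisfies
$$\mathbb E\exp(-X/t)=\frac{\pi_e}{\exp(1/t)-1+\pi_e}\le\frac1{1+\ell_e/t}\le2^{-\ell_e/t}.$$
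By Markov's inequality, a walk of $\ell$-length at least $3t$ is open with probability at most $\exp(1)/8<1/2$.

Wind $M$ times around each cycle of Lemma V.1. Cut the resulting walks into consecutive pieces of $\ell$-length in $[3t,4t)$, discarding the remainders. Give each blocked piece weight $1/M$. This flow is feasible, and letting $M\to\infty$ yields $\mathbb E\,\Phi(\Pi)\ge\sum_e\ell_e/(16t)$. Now apply Theorem VI.2. ∎

## VII. CONCLUSIONS

For bounded degree and a bounded number of labels, the accuracy that an erasure pattern permits over the covers of a graph is, up to constants, a maximum flow along the walks that it blocks. Algorithm 2 knows nothing of the pattern and solves the LP in the limit whenever no edge is dead. On covers of bridgeless graphs, its rate is optimal for all prescribed outage bounds, and it is within a logarithmic factor of optimal for independent erasures.

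We have not shown that an algorithm without knowledge of the pattern can approach $\Phi(\Pi)$ for every pattern. We also do not know whether the round counter or the factors $\sqrt q$ and $\Delta$ can be removed. Our results concern a new algorithm and limits on all algorithms. They make no claim about the convergence of the unmodified reweighted min-sum updates.
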